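# THE QUERY CAPACITY OF A POSTERIOR DRIFT PROFILE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A dataset whose Lipschitz statistics concentrate answers any one fixed query accurately. We ask how many adaptively chosen queries it can answer when concentration is all that is known. If the posterior drift profile of the data law is at most $\theta$, the answer is governed by an explicit integral $K_\theta(\alpha,\beta)$, which we call the *query capacity*. On any Polish metric space, adding bounded noise answers $K_\theta$ Lipschitz queries with error $O(\alpha)$ and failure probability $\beta\le1/3$. Conversely, take $n$ records under normalized Hamming distance, $\alpha\le1$, and any $\theta$ that is regular near the origin and at least the independent-data bound $\eta/(4n)$. Then no mechanism answers $C(1+K_\theta)$ statistical queries with error $c\alpha$ and failure probability $\beta$. The constants are universal, and the hard laws are exchangeable laws on very large finite domains. In particular, at a fixed small error, McDiarmid's inequality guarantees order $n\log n$ adaptive statistical queries and no more, whereas independence guarantees order $n^2$. It also follows that the transfer theorem for approximate differential privacy fails when independence is replaced by McDiarmid's inequality.

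## 1 INTRODUCTION

An evaluation set is rarely consulted only once. Each reported score influences what is tried next, and after enough rounds the scores describe the sample instead of the population. The practical question is how many rounds are safe.

For $n$ independent records, order $n^2$ statistical queries can be answered to constant accuracy (Dwork et al., 2015; Bassily et al., 2016). This is optimal on large domains (Hardt & Ullman, 2014; Steinke & Ullman, 2015). For dependent records, a natural substitute for independence is concentration of fixed queries (Bassily & Freund, 2016; Kontorovich et al., 2022; Rapoport et al., 2025). We study a strong form of this assumption, which covers every Lipschitz statistic at every scale.

The assumption is expressed through the *posterior drift profile* of Anonymous (n.d.). For a data law $P$ and a metric $d$, it is

$$\Theta_{P,d}(\eta)=\sup_{\mathrm{Lip}_d(g)\le\eta}W_{1,d}(Q_g,P),\qquad Q_g=e^gP/\mathbb E_Pe^g,$$

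where the supremum runs over normalizable tilts with finite first moment. In that work, the value of the profile bounds selection bias under pure privacy, and its integral gives concentration. We show that the integral of its *reciprocal*, after a confidence correction, counts adaptive queries. For a profile bound $\theta$, put

$$K_\theta(\alpha,\beta)=\alpha^2\int_{\{\eta>0\,:\ r(\eta)\le\alpha\}}\frac{d\eta}{r(\eta)},\qquad r(\eta)=\theta(\eta)+\frac{\log(1/\beta)}{\eta}.\tag{1}$$

### 1.1 Main results and contributions

**One mechanism for all profiles.** If $\Theta_{P,d}\le\theta$, independent bounded noise answers $K_\theta(\alpha,\beta)$ Lipschitz queries with simultaneous error $O(\alpha)$ (Theorem 1). The noise depends only on $\alpha$. For an exponential profile, this count is the square of the one certified by Laplace noise and pure privacy.

**A matching attack on every mechanism.** For regular $\theta\ge\eta/(4n)$ and $\alpha\le1$, the count is optimal up to universal factors in the error and the number of queries (Theorem 2). The attack uses only statistical queries, on records that are i.i.d. given a latent vector. It succeeds against mechanisms that inspect, reweight, or discard individual records. The domain is very large and the attack is not efficient.

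**Concentration does not replace independence.** Under McDiarmid's inequality, the optimal number of statistical queries has order

$$\alpha^2n\,\log\frac{\alpha^2n}{\log(1/\beta)}$$

for $\alpha$ between a large multiple of $\sqrt{\log(1/\beta)/n}$ and a small constant (Corollary 1). On such data, an approximately private and sample-accurate interaction can have constant population error (Corollary 2). Appendix C compares these results with earlier work and credits the techniques we borrow.

## 2 QUERY CAPACITY

A mechanism receives $X\sim P$ but is not told $P$. An analyst knows $P$ but does not see $X$. In round $j$, the analyst uses the earlier answers to choose a 1-Lipschitz query $f_j$, and the mechanism returns $a_j$. Strategies may be randomized and are jointly measurable. The mechanism is *$(\alpha,\beta)$-accurate for $k$ queries* if, for every analyst,

$$\mathbb P\Big[\max_{j\le k}|a_j-\mathbb E_Pf_j|>\alpha\Big]\le\beta .$$

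On $\mathcal X^n$ we use normalized Hamming distance. A *statistical query* is $f(x)=n^{-1}\sum_l\phi(x_l)$ with $\phi:\mathcal X\to[0,1]$; it is 1-Lipschitz. Product laws on a finite domain have profile at most $\eta/(4n)$ in this normalization (Anonymous, n.d., Section 5.2).

Throughout, $0<\beta\le1/3$ and $b=\log(1/\beta)>1$. The bound $\theta:(0,\infty)\to(0,\infty]$ is nondecreasing and not identically infinite. Define

$$D(H)=\inf_{\eta>0}\{\theta(\eta)+H/\eta\},\qquad H>0.$$

This function is positive, finite, nondecreasing, and concave. It satisfies $D(\lambda H)\le\lambda D(H)$ for $\lambda\ge1$, and it tends to $\sup\theta$ as $H\to\infty$.

**Definition 1** (Regular bound). *Put $s=D(1)$. The bound $\theta$ is regular if $\theta(\eta)\ge\frac1{10}\min\{s^2\eta,s\}$ for all $\eta>0$.*

Since $\theta(2/s)\ge s/2$ always holds, the condition concerns only $\eta<2/s$, and every concave $\theta$ satisfies it. It is needed only for the attack.

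**Lemma 1** (Moments). *If $\Theta_{P,d}\le\theta$ and $f$ is 1-Lipschitz, then $\|f-\mathbb E_Pf\|_{L^q(P)}\le D(q)$ for all $q\ge4$.*

*Proof.* Theorem 2 of Anonymous (n.d.) gives $\log\mathbb E_Pe^{\pm\eta(f-\mathbb E_Pf)}\le\int_0^\eta\Theta_{P,d}\le\eta\theta(\eta)$ whenever $\theta(\eta)<\infty$. Hence $P[|f-\mathbb E_Pf|>\theta(\eta)+t]\le2e^{-\eta t}$. The norm is therefore at most $\theta(\eta)+(2\Gamma(q+1))^{1/q}/\eta\le\theta(\eta)+q/\eta$. □

Heuristically, an analyst who has learned $H$ nats can find a query that deviates by $D(H)$. Answering it with error $\alpha$ leaks about $D(H)^2/\alpha^2$ more nats, so doubling $H$ takes about $\alpha^2H/D(H)^2$ rounds. The next lemma identifies (1) with the sum of these doubling times.

**Lemma 2** (Capacity as a sum). *With $H_\ell=2^\ell b$ for $\ell\ge0$,*

$$K_\theta(\alpha,\beta)\le8\alpha^2\sum_{\ell:\,D(H_\ell)\le2\alpha}\frac{H_\ell}{D(H_\ell)^2}.\tag{2}$$

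*Conversely, if $h_0\ge b$, $h_{i+1}\ge2h_i$, and $D(h_L)\le\alpha/3$, then*

$$\alpha^2\sum_{i=0}^L\frac{h_i}{D(h_i)^2}\le24K_\theta(\alpha,\beta).\tag{3}$$

The mechanism and the hard law both use the density $p(x)=\frac32(1-|x|)_+^2$. Its support is bounded, yet small shifts of it are hard to detect.

**Lemma 3** (Bounded noise). *Let $p_\epsilon=(p+\epsilon\mathbf 1_{[-2,2]})/(1+4\epsilon)$ with $\epsilon>0$. For $|\Delta|\le1$,*

$$\int_{-2}^2\frac{p(x-\Delta)^2}{p_\epsilon(x)}\,dx\le\exp\big(36\epsilon+81\Delta^4/\epsilon\big).\tag{4}$$

*If $\zeta$ has independent coordinates with density $p$, then for every vector $x$,*

$$\mathrm{TV}\big(\mathcal L(\zeta+x),\mathcal L(\zeta)\big)\le\sqrt3\,\|x\|_2.\tag{5}$$

Appendix A proves Lemmas 2 and 3.

## 3 REACHING THE CAPACITY WITH BOUNDED NOISE

**Theorem 1** (Achievability). *Let $P$ have finite first moment on a Polish metric space, with $\Theta_{P,d}\le\theta$. Let $\alpha>0$ and $\sigma=1200\alpha$, and let $\zeta_1,\zeta_2,\dots$ be independent with density $p$. The mechanism $a_j=f_j(X)+\sigma\zeta_j$ is $(2\sigma,\beta)$-accurate for every integer $k\le K_\theta(\alpha,\beta)$.*

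*Proof.* Write $H_\ell=2^\ell b$ and $D_\ell=D(H_\ell)$. For each $\ell$ with $D_\ell\le2\alpha$, set

$$k_\ell=\Big\lceil\frac{8\alpha^2H_\ell}{D_\ell^2}\Big\rceil\le\frac{12\alpha^2H_\ell}{D_\ell^2},\qquad\delta_\ell=30D_\ell,\qquad\epsilon_\ell=\frac{\delta_\ell^2}{\sigma^2}\le1.$$

Then $117k_\ell\epsilon_\ell\le H_\ell$. By (2), finitely many consecutive blocks of lengths $k_0,k_1,\dots$ cover the $k$ rounds. Fill the last block with zero queries.

Put $\Delta_j=f_j(X)-\mathbb E_Pf_j$. Call round $j$ of block $\ell$ *bad* if $|\Delta_j|>\sigma$, or if the sum of $\Delta_{j'}^4$ over rounds $j'\le j$ of that block exceeds $k_\ell\delta_\ell^4$. This is decided before $a_j$ is drawn. Let $J$ be the first bad round, and let $E_\ell$ be the event that $J$ lies in block $\ell$. If no round is bad, every error is at most $2\sigma$.

Consider a reference experiment $R$ in which $X\sim P$, but the answers in block $\ell$ are $\mathbb E_Pf_j+\sigma\zeta_j'$ with independent $\zeta'_j\sim p_{\epsilon_\ell}$. Under $R$, the queries are independent of $X$. Lemma 1 and $D(4H_\ell)\le4D_\ell$ give

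$$\mathbb E_R|\Delta_j/\delta_\ell|^{4H_\ell}\le(4/30)^{4H_\ell}\le e^{-8H_\ell}.$$

By Jensen's inequality, the same bound holds for the $H_\ell$-th moment of the block average of $(\Delta_j/\delta_\ell)^4$. Applying Markov's inequality to this average and to each $|\Delta_j|$ yields

$$R(E_\ell)\le e^{-8H_\ell}\big(1+k_\ell\epsilon_\ell^{2H_\ell}\big)\le e^{-8H_\ell}(1+H_\ell)\le e^{-7H_\ell}.$$

Let $\Lambda_\ell$ be the product, over rounds $j<J$ in blocks $0,\dots,\ell$, of the ratio between the true and reference conditional densities of $a_j$. These ratios exist because $|\Delta_j|\le\sigma$ before $J$. Summing over the possible values of $J$ gives $\mathbb P(E_\ell)=\mathbb E_R[\Lambda_\ell\mathbf 1_{E_\ell}]$.

By (4), a factor in block $i$ has conditional second moment at most $e^{\Xi_j}$, where $\Xi_j=36\epsilon_i+81(\Delta_j/\sigma)^4/\epsilon_i$. The running product of the squared factors times $e^{-\Xi_j}$ is therefore an $R$-supermartingale. Before $J$, the $\Xi_j$ in block $i$ sum to at most $117k_i\epsilon_i\le H_i$. Thus $\mathbb E_R\Lambda_\ell^2\le e^{2H_\ell}$, and Cauchy–Schwarz gives

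$$\sum_\ell\mathbb P(E_\ell)\le\sum_{\ell\ge0}e^{-5H_\ell/2}\le e^{-b}=\beta.\qquad\square$$

The proof uses the profile only through the moment bounds of Lemma 1. One might expect control of all Lipschitz statistics to give more, especially for statistical queries. The next section shows that, for regular bounds, it does not.

## 4 EXHAUSTING THE CAPACITY WITH STATISTICAL QUERIES

**Theorem 2** (Converse). *There are universal constants $c,C>0$ with the following property. Let $n\ge1$ and $0<\alpha\le1$. Let $\theta$ be regular, with $\theta(\eta)\ge\eta/(4n)$ for all $\eta$ and $K=K_\theta(\alpha,\beta)<\infty$. Then there is a finite set $\mathcal X$ such that, for every mechanism, there are an exchangeable law $P$ on $\mathcal X^n$ with $\Theta_{P,d}\le\theta$ and an analyst asking at most $C(1+K)$ statistical queries for which*

$$\mathbb P\Big[\max_j|a_j-\mathbb E_Pf_j|>c\alpha\Big]\ge0.95\,\beta^{1/100}>\beta.$$

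The records are noisy measurements of one long random array, and the analyst wants the address of its largest entry. Precise measurements are rare, so the law concentrates. Coarse measurements are common, but they identify the maximum only after a prefix of its address is known. The analyst learns a short prefix from the precise records, uses it to make coarser records informative, and repeats. Decoy groups prevent the mechanism from discarding the records that leak.

### 4.1 THE HARD LAW

**Scales.** Put $u_0=\min\{D(b),\alpha/3\}$ and $u_i=2^iu_0$. Let $L$ be the largest index with $u_L\le\alpha/3$, so that $u_L>\alpha/6$. Set $h_0=b$, and choose $h_i$ with $D(h_i)=u_i$ for $1\le i\le L$. This is possible because $D$ is continuous and $K<\infty$ forces $\sup\theta\ge\alpha$. When $L\ge1$ we also have $D(h_0)=u_0$, and $D(\lambda H)\le\lambda D(H)$ gives $h_{i+1}\ge2h_i$. Define

$$G_i=\sum_{j\le i}3^{i-j}h_j,\qquad m_0=0,\qquad m_i=\lceil10G_i\rceil\quad(1\le i\le L).$$

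**Lemma 4** (Choice of scales). *For every $H>0$,*

$$\sum_{i=0}^Lu_i\min\{1,H/G_i\}\le8D(H),\qquad\text{and}\qquad u_L^2\sum_{i<L}\frac{G_{i+1}}{u_i^2}\le43K.\tag{6}$$

*Proof.* We have $G_{i+1}\ge3G_i$. If $H<b$, the first sum is at most $3u_0H/b\le3D(H)$. Otherwise, let $i$ be the last index with $G_i\le H$, so that $u_i\le D(H)$. The terms up to $i$ contribute at most $2u_i$, and the others at most $2u_i\sum_{j\ge0}(2/3)^j=6u_i$.

The second sum is empty if $L=0$. Otherwise, exchanging the order of summation gives $\sum_{i<L}G_{i+1}/u_i^2\le16\sum_{j\le L}h_j/u_j^2$. Now use (3) and $u_L\le\alpha/3$. □

**The latent array.** Let $V=(V_z)$ have independent standard exponential entries, indexed by the binary strings $z$ of length $m_L+1$. Let $Z$ be the address of its maximum.

**Channels.** Fix an integer $j_*\ge1$ with $L8^{-j_*}\le0.01$. For $0\le i<L$ and $0\le j<j_*$, channel $\kappa=(i,j)$ has level $i$ and

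$$N_\kappa=2^{L-i+j+8}$$

labels. One *final* channel has level $L$ and a single label. Each channel has a *secret label* $g_\kappa\in[N_\kappa]$. The secret labels are parameters of the law.

**Records.** Put $\gamma=e^{-70}$ and $w=\gamma u_L$. Given $V$, the $n$ records are i.i.d. A record is the symbol $\perp$ with probability $1-w$. Otherwise it is *active*, and it contains:

- a uniform identifier in $[1000n^2]$;
- an independent uniform label in $[N_\kappa]$ for each channel $\kappa$;
- for each channel in which its label is the secret one, the ranking of the entries of $V+(G_i/200)\zeta$. Here $i$ is the level of the channel, and $\zeta$ is a fresh array of independent variables with density $p$.

Ties have probability zero. The active records lie in a finite set $\mathcal Y$, which can be chosen independently of the secret labels. Call the resulting exchangeable law $P_0$.

### 4.2 THE HARD LAW HAS THE REQUIRED PROFILE

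**Proposition 1** (Drift of the hard law). *Fix any secret labels. Suppose that changing record $l$ changes $f$ by at most $c_l$, and let $H=D_{\mathrm{KL}}(Q\|P_0)\in(0,\infty)$. Then*

$$\mathbb E_Qf-\mathbb E_{P_0}f\le\frac14\Big(H\sum_lc_l^2\Big)^{1/2}+\frac14D(H)\sum_lc_l.\tag{7}$$

*Consequently, $\Theta_{P_0,d}\le\theta$.*

*Proof.* Reweight the joint law of $V$ and the records by $dQ/dP_0$, and call the result $\widetilde Q$. Its relative entropy is $H$, and that of its $V$-marginal is at most $H$. With $F(V)=\mathbb E[f\mid V]$, split the drift as

$$\mathbb E_{\widetilde Q}[f-F(V)]+\big(\mathbb E_{\widetilde Q}F(V)-\mathbb EF(V)\big).$$

*Step 1: sampling given the array.* Let $U$ be a function of one record with oscillation at most one and $U(\perp)=0$. Conditionally on $V$,

$$\log\mathbb Ee^{\lambda(U-\mathbb EU)}\le\min\{|\lambda|,\ w\lambda^2e^{|\lambda|}/2\}\le\lambda^2/64.$$

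The second entry of the minimum bounds $\mathbb E(e^{\lambda U}-1-\lambda U)$. The last inequality uses the first entry for $|\lambda|\ge64$ and $w\le e^{-70}$ otherwise. Applying this to the Doob increments of $f$ gives $\log\mathbb Ee^{\lambda(f-F(V))}\le\lambda^2\sum_lc_l^2/64$. The entropy variational inequality, optimized over $\lambda$, gives the first term of (7).

*Step 2: moving the array.* A product of standard exponential laws satisfies $\operatorname{Var}\psi\le4\mathbb E\|\nabla\psi\|_2^2$ (Bobkov & Ledoux, 1997). For a centered, bounded, 1-Lipschitz $\psi$, put $M(\lambda)=\mathbb Ee^{\lambda\psi(V)}$. Applying the inequality to $e^{\lambda\psi/2}$ gives $(1-\lambda^2)M(\lambda)\le M(\lambda/2)^2$. Iterating, as in Aida & Stroock (1994), yields $\log M(\lambda)\le3\lambda^2$ for $0\le\lambda\le1/2$.

Use the entropy inequality at $\lambda=\min\{\sqrt H,1\}/2$. By Kantorovich–Rubinstein duality, $V$ can then be coupled with an array $V'$ drawn from the marginal of $\widetilde Q$ so that

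$$\mathbb E\|V-V'\|_2\le4\max\{\sqrt H,H\}.$$

*Step 3: from arrays to records.* The expected number of level-$i$ rankings in one record is at most $\gamma u_i$. Given two arrays at distance $x$, use the same activity, identifier, and labels, and couple each ranking maximally. By (5), the two records differ with probability at most

$$\omega(x)=\gamma\sum_iu_i\min\{1,\,200\sqrt3\,x/G_i\}.$$

Hence $|F(V)-F(V')|\le\omega(\|V-V'\|_2)\sum_lc_l$. Since $\omega$ is concave and nondecreasing,

$$\mathbb E\,\omega(\|V-V'\|_2)\le1400\gamma\sum_iu_i\min\big\{1,\max\{\sqrt H,H\}/G_i\big\}.$$

For $H\ge1$, the last sum is at most $8D(H)$ by (6). For $H<1$, it is at most $8s\sqrt H$, by (6) at $H=1$ and $G_i\ge1$. In that case regularity gives

$$D(H)\ge\min\big\{s/10,\ 2s\sqrt{H/10}\big\}\ge s\sqrt H/10.$$

In both cases the expectation is at most $112000\gamma D(H)\le D(H)/4$. This proves (7).

*Step 4: the profile.* Let $Q=Q_g\ne P_0$ with $\mathrm{Lip}_d(g)\le\eta$, and put $W=W_{1,d}(Q,P_0)$. Jensen's inequality gives $H\le\mathbb E_Qg-\mathbb E_{P_0}g\le\eta W$. The hypothesis $\theta\ge\eta/(4n)$ gives $D(H)\ge\sqrt{H/n}$. Taking $c_l=1/n$ in (7), we obtain

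$$W\le\tfrac12D(H)\le\tfrac12\big(\theta(\eta)+W\big),$$

and so $W\le\theta(\eta)$. □

### 4.3 A PREFIX MAKES COARSE RECORDS INFORMATIVE

A ranking *decodes* a prefix to the highest-ranked string that extends it. Let $\mathcal G$ be the event that, for every $0\le i\le L$, each $z\ne Z$ sharing its first $m_i$ bits with $Z$ satisfies $V_z<V_Z-G_i/100$. The noise at level $i$ is at most $G_i/200$ in each entry. Therefore,

$$\text{on }\mathcal G,\text{ every level-}i\text{ ranking in the sample decodes }Z_{\le m_i}\text{ to }Z.\tag{8}$$

**Lemma 5** (Isolation of the maximum). *$\mathbb P(\mathcal G)\ge0.999\,\beta^{1/100}$.*

*Proof.* For $x,t\ge0$, we have $\mathbb P[V_z\ge x-t]\le e^t\,\mathbb P[V_z\ge x]$. Take $x$ to be the maximum of the other entries and sum over $z$. This shows that, in expectation, at most $e^t$ entries lie within $t$ of the maximum.

Given $Z$ and the ordered values, each other value has a uniform address among the strings other than $Z$. That address shares $m_i$ initial bits with $Z$ with probability at most $2^{-m_i}$. Since $G_i\ge3^i$, the requirements for $i\ge1$ all hold on an event $\mathcal G'$ with

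$$\mathbb P(\mathcal G')\ge1-\sum_{i\ge1}e^{G_i/100}2^{-10G_i}\ge0.999.$$

Adding $b/100$ to the unique largest entry maps $\mathcal G'$ injectively into $\mathcal G$. The map is a translation for each value of $Z$, and it multiplies the density by $e^{-b/100}$. □

### 4.4 EXTRACTING THE PREFIXES FROM ANY MECHANISM

We use two tools from lower bounds for independent data. Full proofs are in Appendix B.

**Lemma 6** (Masking). *For each $k$, there are a finite set $\mathcal X$ and a random injection $\mathcal Y\cup\{\perp\}\to\mathcal X$ with the following property. Any $k$ adaptive Boolean queries vanishing at $\perp$ can be translated into queries on $\mathcal X$ that take the same values on encoded records. If the active records are distinct, the view of any mechanism can be simulated from the positions of the active records and the values of the queries on the sampled records.*

The second tool is a *tracing game* with parameters $N$ and $m$. Put $\tau=2^{12}Nm$ and $T=64N\tau$. There are $N$ members and at most $2^m$ outsiders, all starting with score zero. Initially $S=[N]$. While $|S|\ge N/16$ and fewer than $T$ rounds have been played:

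1. Draw $\pi$ uniformly from $[1/4,3/4]$. Draw independent $\mathrm{Bernoulli}(\pi)$ bits $B_g$ for the members of $S$ and for the outsiders.
2. A responder, who sees only the past and $(B_g)_{g\in S}$, returns $y\in[0,1]$ within $1/8$ of the average of these bits.
3. Add $y(B_g-\pi)/(\pi(1-\pi))$ to the score of each member of $S$ and each outsider. Remove from $S$ every member whose score exceeds $\tau$.

**Lemma 7** (Tracing). *For every responder, the final set satisfies $\mathbb E|S|\le N/8$. The probability that some outsider's score ever exceeds $\tau$ is at most $2^{-m}$.*

*Proof of Theorem 2.* Draw the secret labels independently and uniformly, and encode $P_0$ by Lemma 6, with $k$ fixed below. The encoding preserves Hamming distance. Thus every resulting law $P$ is exchangeable, satisfies (7), and has profile at most $\theta$. It suffices to bound the failure probability averaged over $P$. Call an answer *accurate* if its error is at most $w/256$. This threshold exceeds $c\alpha$ for $c=\gamma/1536$.

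*Step 1: the analyst.* At level $i<L$, the analyst holds a prefix $z$ of length $m_i$, which is empty at level zero. It tries the channels $\kappa=(i,0),(i,1),\dots$ in order, running the tracing game with $N=N_\kappa$ and $m=m_{i+1}$. The members are the labels. In place of a bit and a score for the secret label, the analyst draws a bit and keeps a score for each *candidate* string of length $m_{i+1}$.

The query of a round assigns to a record:

- zero, if the record is $\perp$ or its label is outside $S$;
- $B_g$, if its label is $g\in S\setminus\{g_\kappa\}$;
- otherwise, the bit of the candidate obtained by decoding $z$ with the record's ranking and keeping the first $m_{i+1}$ bits.

The query is zero on records that cannot occur. From the answer $a$, the analyst computes $y$ by clipping $aN/(w|S|)$ to $[0,1]$.

When a candidate's score first exceeds $\tau$, the analyst notes that candidate and removes $g_\kappa$ from $S$. After the game ends, it moves to level $i+1$ with the noted candidate as its prefix. If no candidate was noted, it tries the next channel, and it stops if none is left.

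At level $L$, the analyst asks seven queries. For each, it draws a fair bit $B$ and one of two types, uniformly and independently. The first type has value $B$ on all active records. The second has value $B\oplus B'$, where $B'$ is the last bit obtained by decoding $z$ with the record's final ranking. Both vanish at $\perp$.

*Step 2: an ideal run.* Condition on an array $V\in\mathcal G$, on the activity pattern and labels, and on the identifiers being distinct. Distinctness is independent of $V$ and has probability at least $0.999$. The secret labels remain independent and uniform. By Lemma 6, we may assume that the mechanism sees only the activity pattern and the values of the queries on the sample. Let it answer zero after round $k$.

The *ideal run* uses the same randomness as the real one, with three changes.

- It always uses the true prefix $Z_{\le m_i}$ and continues to the end, even if every channel of a level fails.
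- It gives $g_\kappa$ the bit and score of the true candidate $Z_{\le m_{i+1}}$, and treats the other candidates as outsiders. A channel succeeds if $g_\kappa$ is removed from $S$.
- It obtains $y$ by projecting $aN/(w|S|)$ onto the interval permitted in the tracing game.

By (8), every sampled record with label $g\in S$ now has value $B_g$, whether or not $g$ is secret. Each channel therefore runs an instance of the tracing game. Given the past, the evolution of $S$ is independent of $g_\kappa$, which is still uniform. By Lemma 7, each channel fails with conditional probability at most $1/8$.

*Step 3: exceptional events in the ideal run.* Channel $(i,j)$ is used with probability at most $8^{-j}$. Some level exhausts its channels with probability at most $L8^{-j_*}\le0.01$. Some outsider crosses its threshold with probability at most $\frac87\sum_{i\ge1}2^{-m_i}<0.001$. By (6), the expected number of tracing rounds is at most

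$$\sum_{i<L}\sum_{j\ge0}8^{-j}\,2^{18}\,4^{L-i+j+8}\,m_{i+1}\le11\cdot2^{35}\,u_L^2\sum_{i<L}\frac{G_{i+1}}{u_i^2}\le C_1K,$$

where $C_1$ is universal. Let the real analyst stop after $k=\lceil100C_1K\rceil+7$ queries. The ideal run exceeds this length with probability at most $0.01$.

In each of the last seven rounds, (8) shows that all active records have a common value $B''$. It is a fair bit independent of the type. The population mean is $wB''$ for the first type. For the second type it is $w/2$, because a fresh array treats the two extensions of a fixed prefix symmetrically. These means differ by $w/2$, so no answer is accurate for both. All seven answers are therefore accurate with probability at most $2^{-7}$.

*Step 4: comparison of the two runs.* Suppose that the first three exceptional events do not occur and that every real answer is accurate. We show by induction on the round that the two runs agree.

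Only the secret label has a nonconstant query value, so the population mean of a tracing query is within $w/N\le w/256$ of $(w/N)\sum_{g\in S}B_g$. Since $|S|\ge N/16$, an accurate answer satisfies

$$\Big|\frac{aN}{w|S|}-\frac1{|S|}\sum_{g\in S}B_g\Big|\le\frac{w/128}{w/16}=\frac18.$$

Clipping and projection thus give the same $y$. No false candidate crosses the threshold, so both runs remove the same labels and use the same prefixes.

It follows that the last seven ideal answers are accurate. The conditional probability that all real answers are accurate is therefore at most $0.01+0.001+0.01+2^{-7}<0.03$. By Lemma 5, the mechanism fails with probability at least $0.97\cdot0.999^2\beta^{1/100}\ge0.95\,\beta^{1/100}$. □

## 5 COMPUTING CAPACITIES: THREE REGIMES

Laplace noise of scale $\alpha$ gives $k$ answers a likelihood sensitivity of at most $k/\alpha$. The bias allowance $\theta(k/\alpha)$ of Anonymous (n.d.) then stays below $\alpha$ for $\alpha\theta^{-1}(\alpha)$ queries. Table 1 compares this count with (1).

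**Table 1:** Orders of magnitude for $\beta=1/3$ and large $\alpha/s$. Constants in the first row depend on $q$.

| Profile bound $\theta(\eta)$ | Count from pure privacy | Capacity |
|---|---|---|
| Sublinear: $t(t\eta)^q$, $0<q<1$ | $(\alpha/t)^{1+1/q}$ | $(\alpha/t)^{1+1/q}$ |
| Linear: $v\eta$ | $\alpha^2/v$ | $(\alpha^2/v)\log(\alpha^2/v)$ |
| Gamma: $v\eta/(1-t\eta)_+$, $t^2\le v$ | $\alpha^2/(v+t\alpha)$ | $(\alpha^2/v)\log\big(2+\min\{\alpha^2/v,\,v/t^2\}\big)$ |

The entries follow by integration. In the last row, use $\theta\ge v\eta$ everywhere and $\theta\le2v\eta$ for $\eta\le1/(2t)$.

The first two bounds are concave, hence regular. The third is regular because $s\le3\sqrt v$. Theorem 2 applies to the last two rows when $n\ge1/(4v)$. For large $n$, it applies to the first row after replacing $\theta$ by $\max\{\theta,\eta/(4n)\}$. This alters only values above one, so it changes neither the class of laws nor the capacity for $\alpha\le1$.

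### 5.1 MCDIARMID'S INEQUALITY

A law on $\mathcal X^n$ *satisfies McDiarmid's inequality* if every $f$ with coordinate oscillations $c_l$ obeys

$$P[f-\mathbb E_Pf\ge t]\le\exp\Big(-2t^2\Big/\sum_lc_l^2\Big),\qquad t>0.$$

This is the bound for independent records, with the same constant (McDiarmid, 1989).

**Corollary 1** (Capacity under bounded differences). *There are universal $c_0,C_0>0$ such that the following holds for $C_0\sqrt{b/n}\le\alpha\le c_0$. Let $k^*$ be the largest $k$ such that, on every finite domain, one mechanism is $(\alpha,\beta)$-accurate for $k$ statistical queries under all laws satisfying McDiarmid's inequality. Then, up to universal factors,*

$$k^*\asymp\alpha^2n\log\frac{\alpha^2n}{\log(1/\beta)}.$$

*The order is unchanged if all 1-Lipschitz queries are allowed, or if only exchangeable laws are considered.*

*Proof.* For $\theta=\eta/(4n)$, we have $D(H)=\sqrt{H/n}$ and

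$$K_\theta(\alpha,\beta)=4\alpha^2n\operatorname{arcosh}\big(\alpha\sqrt{n/b}\big),\qquad\alpha\ge\sqrt{b/n}.$$

Integrating McDiarmid's tail bound gives $\|f-\mathbb E_Pf\|_q\le\sqrt{q/n}$ for 1-Lipschitz $f$ and $q\ge4$. This is the conclusion of Lemma 1, so the proof of Theorem 1 applies with $\alpha/2400$ in place of $\alpha$.

For the converse, apply Theorem 2 with $\alpha/c$. By Cauchy–Schwarz, the right side of (7) is at most $\frac12(H\sum_lc_l^2)^{1/2}$. Take $Q$ to be the hard law conditioned on $A=\{f-\mathbb E_Pf\ge t\}$, so that $H=\log(1/P(A))$. This gives $P(A)\le\exp(-4t^2/\sum_lc_l^2)$. The hard laws therefore satisfy McDiarmid's inequality. □

### 5.2 APPROXIMATE DIFFERENTIAL PRIVACY

Under pure privacy, a profile bound transfers sample accuracy to the population without any independence assumption. Appendix H of Anonymous (n.d.) extends this to approximate privacy for product laws. The product hypothesis cannot be replaced by a profile bound.

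**Corollary 2** (Failure of approximate-privacy transfer). *For every $n\ge2$, there are an exchangeable law on a finite domain, satisfying McDiarmid's inequality and $\Theta_{P,d}(\eta)\le\eta/(4n)$, and an interaction with $O(n\log n)$ statistical queries such that:*

1. *the transcript is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-differentially private for all $\delta\in(0,1)$, where $\rho=O(n^{-1}\log^3n)$;*
2. *with probability at least $1-1/n$, all answers are within $O(1/\sqrt{\log n})$ of their sample values;*
3. *with probability at least $0.9$, some answer has population error greater than the universal constant $c$.*

*Proof.* Apply Theorem 2 with $\theta=\eta/(4n)$, $\alpha=1$, and $\beta=1/3$ to the mechanism that adds Gaussian noise of standard deviation $\sigma=1/\log n$. This gives the third claim, and a union bound gives the second. A sequence of $k$ such answers is $\rho$-zCDP with $\rho=k/(2n^2\sigma^2)$, which implies the first claim (Bun & Steinke, 2016). □

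For example, the privacy parameters can be $\epsilon=O(n^{-1/4}\log^{3/2}n)$ and $\delta=e^{-\sqrt n}$.

## 6 CONCLUSION

For regular profile bounds above the independent-data bound, the integral (1) determines how many adaptive queries the bound guarantees, up to universal factors in the error and the count. One noise distribution attains this count, and statistical queries on exchangeable data already exhaust it. Any guarantee of quadratically many queries must therefore use a property of the data beyond bounded-differences concentration.

The converse is a worst-case statement over laws with a given profile bound. Particular laws, including product laws, can allow more queries. It leaves open the capacity for short records, for efficient analysts, and for irregular bounds such as Gamma profiles with shape near zero.

## REFERENCES

S. Aida and D. Stroock. Moment estimates derived from Poincaré and logarithmic Sobolev inequalities. *Mathematical Research Letters*, 1:75–86, 1994.

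Anonymous. Posterior drift profiles for adaptive generalization and concentration. Manuscript under review, n.d.

R. Bassily and Y. Freund. Typical stability. arXiv:1604.03336, 2016.

R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman. Algorithmic stability for adaptive data analysis. In *STOC*, 2016.

S. Bobkov and M. Ledoux. Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution. *Probability Theory and Related Fields*, 107:383–400, 1997.

M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In *TCC*, 2016.

Y. Dagan and G. Kur. A bounded-noise mechanism for differential privacy. In *COLT*, 2022.

C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. In *STOC*, 2015.

A. Fiat and T. Tassa. Dynamic traitor tracing. *Journal of Cryptology*, 14:211–223, 2001.

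M. Hardt and J. Ullman. Preventing false discovery in interactive data analysis is hard. In *FOCS*, 2014.

A. Kontorovich, M. Sadigurschi, and U. Stemmer. Adaptive data analysis with correlated observations. In *ICML*, 2022.

C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pp. 148–188, 1989.

E. Rapoport, E. Cohen, and U. Stemmer. Tight bounds for answering adaptively chosen concentrated queries. arXiv:2507.13700, version of July 2025.

D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. In *AISTATS*, 2016.

T. Steinke and J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. In *COLT*, 2015.

G. Tardos. Optimal probabilistic fingerprint codes. *Journal of the ACM*, 55(2), 2008.

## A CAPACITY SUMS AND BOUNDED NOISE

### A.1 PROOF OF LEMMA 2

**From the integral to the sum.** Since $\eta r(\eta)\ge b$, the sets $I_\ell=\{\eta:H_\ell\le\eta r(\eta)<2H_\ell\}$ cover the domain of (1). For $\eta\in I_\ell$,

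$$D(H_\ell)\le\theta(\eta)+H_\ell/\eta\le2r(\eta),\qquad\eta<\frac{2H_\ell}{r(\eta)}\le\frac{4H_\ell}{D(H_\ell)}.$$

Hence $\int_{I_\ell}d\eta/r\le8H_\ell/D(H_\ell)^2$. If $I_\ell$ meets $\{r\le\alpha\}$, then $D(H_\ell)\le2\alpha$. Summing proves (2).

**From the sum to the integral.** Put $\eta_i=h_i/D(h_i)$ and $A_i=(\eta_i/2,\eta_i)$. If $\eta<\eta_i$, every sufficiently good approximate minimizer in the definition of $D(h_i)$ exceeds $\eta$. Monotonicity of $\theta$ then gives $\theta(\eta)\le D(h_i)$. Since $b\le h_i$, it follows that $r\le3D(h_i)\le\alpha$ on $A_i$.

Fix $\eta\in\bigcup_iA_i$, and let $j$ be the first index with $\eta\in A_j$. Then

$$\sum_{i:\,\eta\in A_i}\frac1{D(h_i)}\le\sum_{i\ge j}\frac{2\eta}{h_i}\le\frac{4\eta}{h_j}\le\frac4{D(h_j)}\le\frac{12}{r(\eta)}.$$

Integrate this bound and use $h_i/D(h_i)^2=2\int_{A_i}d\eta/D(h_i)$ to obtain (3). □

### A.2 PROOF OF LEMMA 3

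The function $\sqrt p$ is $\sqrt{3/2}$-Lipschitz, so

$$|p(x-\Delta)-p(x)-\epsilon|\le|\Delta|\sqrt{6p(x)}+\tfrac32\Delta^2+\epsilon.$$

Square this, divide by $p(x)+\epsilon$, and use $6\Delta^2\le2\epsilon+9\Delta^4/(2\epsilon)$. Integration gives

$$\int_{-2}^2\frac{(p(x-\Delta)-p(x)-\epsilon)^2}{p(x)+\epsilon}\,dx\le12\Big(6\Delta^2+\frac{9\Delta^4}{4\epsilon}+\epsilon\Big)\le\Xi,$$

where $\Xi=36\epsilon+81\Delta^4/\epsilon$. The left side equals $\int p(x-\Delta)^2/(p(x)+\epsilon)\,dx-1+4\epsilon$. The integral in (4) is therefore at most $(1+4\epsilon)(1-4\epsilon+\Xi)\le e^\Xi$.

The derivative of $\sqrt p$ has squared $L^2$ norm $3$. Hence $\int(\sqrt{p(x-\Delta)}-\sqrt{p(x)})^2dx\le3\Delta^2$ for every real $\Delta$. This squared Hellinger distance is subadditive over products and bounds the squared total variation distance, which proves (5). □

## B MASKING AND TRACING

### B.1 PROOF OF LEMMA 6

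Take $\mathcal X=\{\perp\}\cup(\mathcal Y\times\{0,1\}^k)$. Draw a uniform permutation $\nu$ of $\mathcal Y$ and independent uniform pads $e(y)\in\{0,1\}^k$. Encode $y$ as $(\nu(y),e(y))$, and leave $\perp$ unchanged.

To translate the query $\phi_t$ of round $t$, publish the table $A_t$ defined by $A_t(\nu(y))=\phi_t(y)\oplus e_t(y)$. Then ask the query

$$(y',e')\mapsto A_t(y')\oplus e'_t,\qquad\perp\mapsto0.$$

On the encoding of $y$, its value is $\phi_t(y)$.

Condition on the unencoded sample and the analyst's other randomness, including the secret labels. If the active records are distinct, the mechanism receives uniformly random distinct names with independent uniform pads. At a sampled name, $A_t$ is determined by the pad and the value of $\phi_t$ on that record. For an unsampled $y$, the bit $e_t(y)$ has not been used before round $t$, so it is independent of $\phi_t$ and of the history. The remaining entries of $A_t$ are thus fresh uniform bits. A simulator can draw the names, the pads, and these entries itself. □

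### B.2 PROOF OF LEMMA 7

**Members.** Condition on the past at a round that is played. Write $\xi_g=(B_g-\pi)/(\pi(1-\pi))$, so that $|\xi_g|\le4$. The response depends on $\pi$ only through the members' bits. Thus $\psi(\pi)=\mathbb E[y\mid\pi]$ is a polynomial, and differentiating the Bernoulli likelihood gives

$$\psi'(\pi)=\mathbb E\Big[y\sum_{g\in S}\xi_g\,\Big|\,\pi\Big].$$

The constraint on the responder gives $|\psi(\pi)-\pi|\le1/8$. The members' total score therefore increases in expectation by

$$2\int_{1/4}^{3/4}\psi'(\pi)\,d\pi=2\big(\psi(3/4)-\psi(1/4)\big)\ge\frac12.$$

No member's score ever exceeds $\tau+4\le2\tau$. The expected number of rounds is consequently at most $4N\tau=T/16$, and the game lasts $T$ rounds with probability at most $1/16$. Otherwise it ends with $|S|<N/16$. Hence $\mathbb E|S|\le N/8$.

**Outsiders.** Given the past and $\pi$, an outsider's bit is independent of $y$. Its score is a martingale with increments bounded by $4$. By the maximal Azuma–Hoeffding inequality, the score ever exceeds $\tau$ with probability at most $e^{-\tau^2/(32T)}=e^{-2m}$. A union bound gives $2^me^{-2m}\le2^{-m}$. □

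## C COMPARISON WITH PRIOR WORK

**Concentrated queries.** Bassily & Freund (2016) require each query that is asked to concentrate, and obtain roughly $n$ queries at the concentration level of independent data. Kontorovich et al. (2022) obtain comparable counts by compression.

The closest earlier work is Rapoport et al. (2025). For queries that deviate by $\varepsilon$ with probability at most $\delta$, they answer order $\min\{1/\delta,(\varepsilon\log(1/\varepsilon))^{-2}\}$ queries to constant accuracy. They also defeat noise-addition mechanisms with order $\min\{1/\delta,\varepsilon^{-2}\log(1/(\varepsilon\delta))\}$ queries. Their hard law is uniform on pairwise disjoint datasets, so some fixed statistical queries do not concentrate under it. Theorem 2 allows every mechanism and makes every Lipschitz statistic concentrate.

Two of our ingredients have precedents in their paper: reading a secret from a small group of records, and comparing the mechanism with one that perturbs population means.

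**Other assumptions on dependence.** Kontorovich et al. (2022) recover nearly $n^2$ queries under small Gibbs dependence. That condition controls the law of one record given all the others. Corollaries 1 and 2 show that McDiarmid's inequality cannot take its place.

**Drift profiles.** The profile and its concentration bound are due to Anonymous (n.d.). Step 4 of Proposition 1 adapts the entropy argument behind their Proposition 5. Their transfer theorem takes the sensitivity of a transcript as given, whereas we optimize over mechanisms.

**Noise and information.** Russo & Zou (2016) control adaptive bias through the information carried by noisy answers. Dagan & Kur (2022) use bounded noise to avoid a logarithmic loss in maximum error. Theorem 1 combines these ideas with a schedule of growing moment orders.

**Fingerprinting.** Lemma 6 is a version of the encryption reduction of Hardt & Ullman (2014) and Steinke & Ullman (2015). Lemma 7 is a simple interactive fingerprinting code in the style of Fiat & Tassa (2001), Tardos (2008), and Steinke & Ullman (2015). Neither technique is new. In the attacks on independent data, tracing identifies which records were sampled. Here it forces the mechanism to transmit a message from one group hidden among decoys.

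The new ingredients are the capacity formula, the noisy-array law with a prescribed profile bound, and the chain of prefixes that makes successively larger groups informative.
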